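# Can a change of coordinates improve your Laplace approximation? Optimal rates for parametrizations fixed before the data are seen

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplace approximation to a posterior based on $n$ observations typically has error of order $n^{-1/2}$. This error depends on the parametrization, and for a single parameter a classical transformation reduces it to order $n^{-1}$. We ask how small it can be made in a general model by coordinates that are fixed before the data are seen and may include redundant parameters. We show that (1) ordinary reparametrization fails already for the normal model with unknown mean and variance; (2) every regular model, of any dimension, has an explicit redundant parametrization in which the uncorrected Laplace approximation has error $O(n^{-1})$; and (3) this rate is optimal in general, among all measurable parametrizations of any dimension and all Gaussian approximations. For one-parameter exponential families we find every exception to (3): the rate $n^{-1}$ can be beaten if and only if the Legendre transform of the log-partition function is operator convex.

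## 1 Introduction

### 1.1 Motivation

The Laplace approximation replaces a posterior by the Gaussian that has the same mode and the same curvature there. Kasprzak, Giordano and Broderick (2025) bound its error in total variation, in the 1-Wasserstein distance, and in a metric that compares second moments. In fixed dimension all three bounds are of order $n^{-1/2}$.

Those authors point out that their bounds are not affine invariant, and suggest that a linear change of variables could tighten them. A linear change affects only the bound on the total variation error. A nonlinear change affects the error itself. In both of their conjugate examples, taking a cube root of the parameter or of its reciprocal lowers the error to order $n^{-1}$.

How much of the error, then, is due to the coordinates? If the coordinates may depend on the data, the question is trivial, because any posterior density can be transported to a Gaussian. We therefore require that they be fixed in advance, as part of the model. Models are often written with redundant parameters, as in the softmax representation of a probability vector, so we allow these too.

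### 1.2 Our contribution

A *lift* of a Bayesian model writes the parameter as $\theta=p(x)$, with $x\in\mathbb R^D$, and gives $x$ a prior that induces the original prior on $\theta$. The posterior of $\theta$ is unchanged, but the Laplace approximation is now computed in $x$. We prove three results.

- **A universal improvement.** Every regular $d$-parameter model has a lift with $D=\binom{d+3}{3}-1$ in which the Laplace error is $O(n^{-1})$ in all three metrics (Theorem 1).
- **Redundancy is needed.** For the model $\mathcal N(\mu,\sigma^2)$, no smooth reparametrization improves on $n^{-1/2}$ (Theorem 2).
- **The limit of the method.** For a one-parameter exponential family with log-partition function $\alpha$, some lifts have error $o(n^{-1})$ if and only if the Legendre transform $\alpha^*$ is operator convex (Theorem 3). The lower bound allows any measurable $p$ and any $D$, both depending on $n$.

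### 1.3 Related work

| | Present work | Kasprzak et al. | Anscombe; Sprott | Skew and higher-order corrections |
|---|:-:|:-:|:-:|:-:|
| Gaussian in coordinates fixed in advance | ✓ | ✓ | ✓ | – |
| General multiparameter models | ✓ | ✓ | – | ✓ |
| Error $o(n^{-1/2})$ | ✓ | – | ✓ | ✓ |
| Lower bound over all coordinates | ✓ | – | – | – |

The strongest error bounds in given coordinates are those of Kasprzak et al. (2025), Katsevich (2023) and Katsevich and Spokoiny (2025). Katsevich (2023) also identifies the leading error term, which is governed by the third derivative of the log posterior.

For one parameter, Anscombe (1964) and Sprott (1973) remove this derivative by a transformation, generalizing the cube root of Wilson and Hilferty (1931). Hougaard (1982) and Kass (1984) study multiparameter analogues, whose existence they relate to integrability or flatness conditions. Flatness of the relevant connection is sufficient for our purpose. However, only the symmetrized Christoffel symbols need to vanish, so computing a curvature does not prove Theorem 2. MacKay (1998) advocates the softmax basis, which has one redundant parameter, for Laplace approximation of Dirichlet distributions. Redundant parameters with working priors are standard in Monte Carlo computation (Liu and Wu, 1999).

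Faster rates are known if the Gaussian is corrected after seeing the data. Skew corrections reach order $n^{-1}$, up to logarithms (Durante, Pozza and Szabo, 2024; Katsevich, 2023). Data-dependent polynomial changes of variables reach every order (Katsevich and Katsevich, 2026). Our results show that the first correction can be built into fixed coordinates, and that the later ones in general cannot.

Our construction borrows the notion of a free map from the theory of isometric embeddings (Nash, 1956; Gromov, 1986). Connections between sums of gamma variables and Pick functions are classical (Bondesson, 1992). We are not aware of an earlier universal construction of this kind, or of an earlier lower bound that covers all parametrizations.

### 1.4 Structure of the paper

Section 2 gives the setup and Section 3 the main results. Section 4 discusses them, Section 5 outlines the proofs, and Section 6 treats examples. Section 7 concludes. The theorems are proved in the appendices.

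## 2 Setup, assumptions and notation

### 2.1 Setup

Let $\Theta\subset\mathbb R^d$ be open, let $\pi$ be a prior density, and let $L_n$ be a possibly generalized log-likelihood. The posterior is $\Pi_n\propto e^{L_n}\pi$. Put $V=-L_n/n$. Primes denote derivatives, viewed as multilinear maps, and smooth means $C^\infty$. We identify distributions with their densities.

**Definition.** A *lift* is a Borel map $p:\mathbb R^D\to\Theta$ together with a probability density $\tilde\pi$ on $\mathbb R^D$ whose image under $p$ is $\pi$. It may depend on the model, the prior and $n$, but not on the data. The *lifted posterior* is
$$\tilde\Pi_n(x)\propto e^{L_n(p(x))}\,\tilde\pi(x).$$

The image of $\tilde\Pi_n$ under $p$ is exactly $\Pi_n$. We write $\tilde G_n$ for the Laplace approximation of $\tilde\Pi_n$. Its mean is the global mode $\bar x$ and its precision matrix is $-(\log\tilde\Pi_n)''(\bar x)$. We write $\mathrm{TV}(\cdot,\mathcal G)$ for the total variation distance to the set of all Gaussian distributions.

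### 2.2 Assumptions

Fix a compact set $\Theta_0\subset\Theta$ and constants $\delta,M>0$.

**Assumption 1.** The prior density is smooth and positive on $\Theta$ and has a finite second moment. We are given a smooth field $J(\theta)$ of positive definite bilinear forms and a smooth field $T(\theta)$ of symmetric trilinear forms.

The fields $J$ and $T$ are the model's predictions for $V''$ and $V'''$ at the maximum likelihood estimate.

**Assumption 2.** There is $\hat\theta_n\in\Theta_0$ such that
$$V(\theta)-V(\hat\theta_n)\ge M^{-1}\min\{\|\theta-\hat\theta_n\|^2,1\}\qquad(\theta\in\Theta).$$
On the ball of radius $\delta$ about $\hat\theta_n$, the function $V$ is $C^5$ and its derivatives of orders 1 to 5 are bounded by $M$.

We measure the accuracy of the predictions by
$$\Delta_n=\|V''(\hat\theta_n)-J(\hat\theta_n)\|+\|V'''(\hat\theta_n)-T(\hat\theta_n)\|.$$

### 2.3 Examples of models satisfying the assumptions

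**Exponential families.** In a minimal regular exponential family in natural form, $V(\theta)=\alpha(\theta)-\langle s,\theta\rangle$, where $s$ is the average sufficient statistic. Take $J=\alpha''$ and $T=\alpha'''$. By convexity, Assumption 2 holds uniformly for $s$ in any compact subset of the mean space $\mathcal M=\alpha'(\Theta)$. Moreover $\Delta_n=0$ for every such data set. We write
$$\alpha^*(s)=\sup_\theta\{\langle s,\theta\rangle-\alpha(\theta)\}.$$

**Well-specified i.i.d. models.** If $\ell$ is the log-density of one observation, take $J(\theta)=-\mathbb E_\theta\ell''(\theta)$ and $T(\theta)=-\mathbb E_\theta\ell'''(\theta)$. Assume the classical conditions: the true parameter is interior to $\Theta_0$ and uniformly well separated, and the first five derivatives of $\ell$ have local square-integrable envelopes. Then Assumption 2 holds with probability tending to one, and the central limit theorem gives $\Delta_n=O_P(n^{-1/2})$.

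## 3 Main results

### 3.1 Every model has coordinates with error $n^{-1}$

**Theorem 1.** *Under Assumption 1 there are lifts $(p,\tilde\pi_n)$ with $D=\binom{d+3}{3}-1$ and with $p$ independent of $n$, and there are constants $C,n_0$, with the following property. For every $n\ge n_0$ and every data set satisfying Assumption 2, the approximation $\tilde G_n$ is well defined and*
$$\int\big(1+n\|p(x)-\hat\theta_n\|^2\big)\,\big|\tilde\Pi_n(x)-\tilde G_n(x)\big|\,dx\le C\Big(\frac1n+\frac{\Delta_n}{\sqrt n}\Big).$$

The right side is $C/n$ for exponential families and $O_P(n^{-1})$ for well-specified i.i.d. models.

*Remark.* Draw $x\sim\tilde G_n$ and report $\theta=p(x)$. The theorem bounds the error in the expectation of $h(\sqrt n(\theta-\hat\theta_n))$ whenever $|h(v)|\le1+\|v\|^2$. It therefore controls, for the original parameter, all three metrics of Kasprzak et al. (2025).

### 3.2 Ordinary reparametrization does not suffice

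**Theorem 2.** *Consider the model $\mathcal N(\mu,\sigma^2)$ with a prior as in Assumption 1. Let $\phi$ be any smooth diffeomorphism of the parameter space onto an open subset of $\mathbb R^2$. For a dense open set of values of $(\hat\mu,\hat\sigma)$, held fixed as $n\to\infty$, the posterior $\phi_\#\Pi_n$ of $\phi(\mu,\sigma)$ satisfies*
$$\liminf_{n\to\infty}\sqrt n\;\mathrm{TV}(\phi_\#\Pi_n,\mathcal G)>0.$$

### 3.3 When can the rate $n^{-1}$ be beaten?

A function $f$ on an open interval is *operator convex* if
$$f(tA+(1-t)B)\preceq tf(A)+(1-t)f(B)$$
for all $t\in[0,1]$ and all Hermitian matrices $A,B$ of any common size with spectra in that interval.

Take a one-parameter exponential family as in Section 2.3, a prior as in Assumption 1, and a compact interval $I\subset\mathcal M$ of positive length. Let $\tilde\Pi_{n,s}$ be the lifted posterior when the average sufficient statistic is $s$. Define
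$$\overline{\mathcal E}_n=\inf_{\text{lifts}}\ \sup_{s\in I}\mathrm{TV}(\tilde\Pi_{n,s},\tilde G_{n,s}),\qquad 
\underline{\mathcal E}_n=\inf_{\text{lifts}}\ \frac1{|I|}\int_I\mathrm{TV}(\tilde\Pi_{n,s},\mathcal G)\,ds.$$
The infima range over all dimensions $D$, and the first is over lifts whose Laplace approximations exist. By Theorem 1, $\underline{\mathcal E}_n\le\overline{\mathcal E}_n\le C/n$ for large $n$.

**Theorem 3.**

1. *If $\alpha^*$ is operator convex on $\mathcal M$, then $n\overline{\mathcal E}_n\to0$.*
2. *Otherwise, $\liminf_n n\underline{\mathcal E}_n>0$, so both quantities are of exact order $n^{-1}$.*

*Remark.* Which case occurs depends neither on the prior nor on $I$. For integer-valued statistics, part 2 also holds with the average taken over $I\cap n^{-1}\mathbb Z$. For a $d$-parameter family, it holds on any segment along which $\alpha^*$ is not operator convex. Both extensions are explained at the end of Appendix D.

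## 4 Discussion of the results

### 4.1 Dependence on the sample size $n$

The lift in Theorem 1 appends an auxiliary variable $z$, essentially $\mathcal N(0,n^{-1}\mathrm{Id})$, and applies a fixed change of variables to $(\theta,z)$. The variance of $z$ is the only place where $n$ enters.

### 4.2 Dependence on the dimension $d$

We do not track how the constant in Theorem 1 depends on $d$. Section 6.3 gives an example with explicit dependence. Our construction uses about $d^3/6$ coordinates. Proposition 5 shows that a smooth lift of the type in Appendix A may need $d(d+2)/6$.

### 4.3 Dependence on the data

For exponential families, Theorem 1 requires no assumption on how the data were generated. For other models, misspecification may keep $\Delta_n$ away from zero. The bound then returns to order $n^{-1/2}$.

### 4.4 Computability

The change of variables is obtained from $J$ and $T$ by differentiation and linear algebra, without solving a differential equation. Evaluating $p$ requires inverting it. Because $D$ is large, we do not propose the general construction as a replacement for skew corrections in software.

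## 5 Our proof techniques

The term of order $n^{-1/2}$ disappears when the third derivative of the leading part of the log posterior vanishes at its maximizer. Requiring this for every location of the maximizer gives an overdetermined system of differential equations. For the normal model we show that the system is inconsistent.

With redundant coordinates, we embed $\Theta$ by all monomials of degree at most three. The derivatives of this embedding are linearly independent, so the system becomes algebraic. The remaining difficulty is that a certain bilinear form must be symmetric and positive definite, since it serves as the precision of the auxiliary variables. The cubic monomials provide the freedom to arrange this.

For the lower bound, we use the fact that the unnormalized log posterior is affine in $s$ in every lift. We compare the approximating Gaussians along a grid of about $\sqrt n$ values of $s$. If the errors are $o(n^{-1})$, their log-densities have such small second differences that they stay close to a single affine family of quadratic polynomials. The log-partition function of such a family is operator convex. Conversely, the integral representation of operator convex functions supplies a family of this kind.

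## 6 Example applications

### 6.1 The Weibull example can be made exact

Kasprzak et al. (2025) consider a Weibull likelihood proportional to $\theta^{-n}e^{-S/\theta}$, with an inverse-gamma prior of shape 3 and scale 10. Take
$$D=2n+6,\qquad p(x)=2/\|x\|^2,\qquad \tilde\pi(x)\propto\|x\|^{-2n}e^{-5\|x\|^2}.$$
Polar coordinates show that this is a lift. The lifted posterior is proportional to $e^{-(10+S)\|x\|^2/2}$, so its Laplace approximation is exact.

More generally, $-\log s$ and $s\log s$ are operator convex. The gamma, Poisson and binomial families therefore fall under part 1 of Theorem 3.

### 6.2 Regression models with optimal rate $n^{-1}$

The representation (D.1) and the Cauchy–Schwarz inequality show that an operator convex $f$ satisfies $4(f''')^2\le3f''f''''$. For $f=\alpha^*$ this reads
$$3\alpha''\alpha''''\le5(\alpha''')^2.$$

Poisson regression with replicated covariate values $\pm1$ has $\alpha(\theta)=2\cosh\theta$, which violates the inequality at $\theta=0$. Logistic regression with replicated covariate values 1 and 10 has $\alpha(\theta)=\log(1+e^\theta)+\log(1+e^{10\theta})$. At $\theta=0.7$ the two sides are approximately $8.4$ and $4.8$. In neither model can any lift achieve $o(n^{-1})$, on any interval of data.

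### 6.3 The multinomial model in high dimension

Suppose a Dirichlet prior leads to a $\mathrm{Dirichlet}(a_0,\dots,a_d)$ posterior with all $a_j\ge1$. The sum of the $a_j$ is known before the data are seen. Take an independent $\Lambda\sim\mathrm{Gamma}(\sum_ja_j,1)$ and put $x_j=(\Lambda\theta_j)^{1/3}$. This is the Wilson–Hilferty transformation with one redundant parameter.

Under the posterior the $x_j$ are independent. With $m=a_j-1/3$, the variable $u=m^{-1/3}x_j$ has density proportional to $e^{-m(u^3-3\log u)}$, whose Laplace approximation is $\mathcal N(1,1/(9m))$. The Gaussian log-Sobolev inequality bounds the relative entropy of $u$ with respect to this Gaussian by $\frac m2\mathbb E[(u-1)^6/u^2]$.

The function $m^3\mathbb E[(u-1)^6/u^2]$ is continuous for $m\ge2/3$ and converges as $m\to\infty$, so it is bounded. Summing over $j$ and applying Pinsker's inequality gives
$$\mathrm{TV}(\tilde\Pi_n,\tilde G_n)\le C\Big(\sum_ja_j^{-2}\Big)^{1/2}$$
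with an absolute constant $C$. For balanced counts this is $O(d^{3/2}/n)$.

## 7 Conclusions and future work

The $n^{-1/2}$ error of the Laplace approximation can be removed by a fixed choice of coordinates in every regular model, provided redundant coordinates are allowed. The $n^{-1}$ error in general cannot.

We have not determined the smallest sufficient $D$, or the dimension dependence in Theorem 1. Theorem 2 concerns a fixed smooth map, and we do not know whether it extends to maps that vary with $n$. For multiparameter exponential families, we have only a necessary condition for beating $n^{-1}$.

## Appendix A. Smooth lifts and their Laplace error

The letters $c,C$ denote positive constants that may change from line to line.

### A.1 Construction

Let $\Theta_1\supset\Theta_0$ be open and bounded, with closure in $\Theta$, and let $k\ge1$. Let $\Phi(\theta,z)\in\mathbb R^{d+k}$ be smooth near $\overline{\Theta_1}\times\{0\}$, injective on this set, and with invertible derivative there. By compactness and the inverse function theorem, $\Phi$ is a diffeomorphism near $\overline{\Theta_1}\times\{\|z\|\le r\}$ for some $r>0$.

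Define $\tilde\pi_n$ as the law of the following $x$. First draw $\theta\sim\pi$.

- If $\theta\in\Theta_1$, draw $z\sim\mathcal N(0,n^{-1}\mathrm{Id})$ conditioned on $\|z\|<r$, and set $x=\Phi(\theta,z)$.
- Otherwise, draw $z$ uniformly from $[R,R+1+\pi(\theta)]\times[0,1]^{k-1}$, and set $x=(\theta,z)$.

Take $R$ so large that the two ranges are disjoint. Let $p(x)=\theta$ on these ranges, and let $p$ be constant elsewhere. We call this the *smooth lift* defined by $\Phi$. The second piece only stores the remaining prior mass, with density at most 1.

On the first piece put
$$F(x)=V(\theta)-V(\hat\theta_n)+\tfrac12\|z\|^2,\qquad x_0=\Phi(\hat\theta_n,0).$$
Let $P$ and $P^\perp$ be the first $d$ and the last $k$ rows of $\Phi'(\theta,0)^{-1}$. For $w=(u,\zeta)$, the curve $t\mapsto\Phi^{-1}(x_0+t\Phi'w)$ has initial velocity $w$ and acceleration $-(\Phi')^{-1}\Phi''[w,w]$. Since $V'(\hat\theta_n)=0$, the chain rule gives
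$$F'''(x_0)[(\Phi'w)^{\otimes3}]=V'''[u,u,u]-3V''\big[u,P\Phi''[w,w]\big]-3\big\langle\zeta,P^\perp\Phi''[w,w]\big\rangle.\tag{A.1}$$
Call $\Phi$ *cubic-free* if the right side vanishes for all $\theta$ and $w$ when $(V'',V''')$ is replaced by $(J(\theta),T(\theta))$. In that case
$$\|F'''(x_0)\|\le C\Delta_n.\tag{A.2}$$

### A.2 The error expansion

The following lemma is a form of the classical Laplace expansion.

**Lemma 4.** *Fix a smooth lift and suppose that Assumptions 1 and 2 hold. For $n\ge n_0$, the approximation $\tilde G_n$ is well defined and the following hold, with constants independent of the data.*

*(a) The integral in Theorem 1 is at most $C(\|F'''(x_0)\|n^{-1/2}+n^{-1})$.*

*(b) If $F'''(x_0)=0$ and $Z\sim\mathcal N(0,F''(x_0)^{-1})$, then*
$$\mathrm{TV}(\tilde\Pi_n,\tilde G_n)\le\frac{\mathbb E|F''''(x_0)[Z^{\otimes4}]|}{24n}+Cn^{-3/2}.$$

*(c) If $V$ does not depend on $n$ and $F'''(x_0)\ne0$, then $\liminf\sqrt n\,\mathrm{TV}(\tilde\Pi_n,\mathcal G)>0$. This also holds for an ordinary smooth reparametrization, where $k=0$.*

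*Proof.* By Assumption 2, $F''\succeq c\,\mathrm{Id}$ on a ball $B$ of fixed radius about $x_0$. Scale the unnormalized posterior so that on the first piece it equals $ae^{-nF}$, where $a=\pi(\theta)/|\det\Phi'|$. Outside $B$, its supremum and its integral against $1+n\|p-\hat\theta_n\|^2$ are both $O(e^{-cn})$.

For large $n$, the function $H=F-n^{-1}\log a$ is uniformly convex on $B$, and $\|H'(x_0)\|\le C/n$. Hence there is a unique global mode $\bar x$, with $\|\bar x-x_0\|\le C/n$. It follows that $H^{(j)}(\bar x)=F^{(j)}(x_0)+O(n^{-1})$ for $j\le4$.

Put $y=\sqrt n(x-\bar x)$ and $R_n(y)=n(H(x)-H(\bar x))-\frac12H''(\bar x)[y,y]$. On $B$, Taylor's theorem gives
$$R_n(y)=\frac{F'''(x_0)[y^{\otimes3}]}{6\sqrt n}+\frac{F''''(x_0)[y^{\otimes4}]}{24n}+O\Big(\frac{1+\|y\|^5}{n^{3/2}}\Big).$$
Let $\varphi_n$ be the density of $\tilde G_n$ in the variable $y$. Let $f_n$ be the multiple of the posterior density that equals $\varphi_ne^{-R_n}$ on $B$. Both are at most $Ce^{-c\|y\|^2}$ there, so on $B$
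$$|f_n-\varphi_n(1-R_n)|\le CR_n^2e^{-c\|y\|^2}.$$
We also have $1+n\|p-\hat\theta_n\|^2\le C(1+\|y\|^2)$ everywhere. Integrating and normalizing proves (a). Part (b) follows in the same way, using $\mathrm{TV}(\tilde\Pi_n,\tilde G_n)\le\int|f_n-\varphi_n|$.

For (c), note that $\int f_n=1+O(n^{-1})$, because the cubic term is odd. Suppose that Gaussian densities $g_n$ are within $o(n^{-1/2})$ of the posterior along a subsequence. Then $\sqrt n(g_n/\varphi_n-1)$ tends to $-F'''(x_0)[y^{\otimes3}]/6$ locally in $L^1$. Along a further subsequence, $\sqrt n\log(g_n/\varphi_n)$ has the same limit almost everywhere. This is impossible, since polynomials of degree at most two cannot converge almost everywhere to a nonzero cubic form.

The last argument uses only the local mode and the tail mass, so it also applies when $k=0$. ∎

## Appendix B. Proof of Theorem 1

By (A.2) and Lemma 4(a), it suffices to construct a cubic-free map of the stated dimension.

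### B.1 Three conditions

We look for a map of the form
$$\Phi(\theta,z)=\iota(\theta)+N(\theta)z+\tfrac12\iota'(\theta)B(\theta)[z,z].$$
At $z=0$ we have $\Phi'=(\iota',N)$ and
$$\Phi''[w,w]=\iota''[u,u]+2(\partial_uN)\zeta+\iota'B[\zeta,\zeta].$$
Differentiating $PN=0$ gives $P\partial_uN=-(\partial_uP)N$. Sort the terms of (A.1) by their degree in $\zeta$. There is no term of degree three, because $P^\perp\iota'=0$. So $\Phi$ is cubic-free if
$$J\big[u,P\iota''[u,u]\big]=\tfrac13T[u,u,u],\tag{B.1}$$
$$\big\langle\zeta,P^\perp\iota''[u,u]\big\rangle=2J\big[u,(\partial_uP)N\zeta\big],\tag{B.2}$$
$$J\big[u,B[\zeta,\zeta]\big]=-2\big\langle\zeta,P^\perp(\partial_uN)\zeta\big\rangle.\tag{B.3}$$
The last equation defines $B$ once $\iota$ and $N$ are chosen.

### B.2 Solving (B.1)

Let $S^j$ be the Euclidean space of symmetric $j$-tensors, and write $ab\in S^2$ for the symmetrized product of two vectors. Set
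$$\iota(\theta)=\big(\theta,\ \theta^{\otimes2}/2,\ \theta^{\otimes3}/6\big)\in\mathbb R^d\oplus S^2\oplus S^3.$$
This space has dimension $\binom{d+3}3-1$, and $\iota$ is injective. At each $\theta$, the linear map
$$(u,A_2,A_3)\mapsto\iota'u+\iota''A_2+\iota'''A_3$$
is block triangular with identity diagonal blocks, and hence invertible. We can therefore define $P$ by
$$P\iota'=\mathrm{Id},\qquad P\iota''=\Gamma,\qquad P\iota'''=Y.$$
Here $\Gamma$ is given by $J[e,\Gamma[a,b]]=\frac13T[a,b,e]$, and $Y:S^3\to\mathbb R^d$ is still free. This ensures (B.1). It remains to choose $Y$ and a bijection $N$ onto $\ker P$.

### B.3 Making a bilinear form positive definite

Define $\mathrm{II}=\iota''-\iota'\Gamma$, which maps $S^2$ into $\ker P$. Define $S:\ker P\to S^2$ by
$$\langle S\nu,uu\rangle=J[u,(\partial_uP)\nu],$$
and let $K=S\circ\mathrm{II}$. Differentiating $P\,\mathrm{II}=0$ gives
$$(\partial_uP)\,\mathrm{II}[a,a]=(\partial_u\Gamma)[a,a]+\Gamma\big[u,\Gamma[a,a]\big]-Y[a,a,u].$$
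Hence
$$\langle K(aa),uu\rangle=K_0(aa,uu)-J\big[u,Y[a,a,u]\big],$$
where $K_0$ is a bilinear form on $S^2$ that does not depend on $Y$.

Split $K_0=K^++K^-$ into its symmetric and antisymmetric parts, and put $\lambda=1+\|K^+\|_F^2$. Define $Y$ by
$$J\big[e,Y[a,b,c]\big]=\sum_{\text{cyclic in }a,b,c}\Big\{K^-(ab,ce)-\lambda\langle a,b\rangle\langle c,e\rangle\Big\}.$$
This expression is symmetric in $a,b,c$. Since $K^-(au,au)=0$,
$$J\big[u,Y[a,a,u]\big]=K^-(aa,uu)-\lambda\big(\|a\|^2\|u\|^2+2\langle a,u\rangle^2\big).$$
The tensors $aa$ span $S^2$. Therefore, for all $A,A'\in S^2$,
$$\langle KA,A'\rangle=K^+(A,A')+\lambda\big(\operatorname{tr}A\operatorname{tr}A'+2\langle A,A'\rangle\big).$$
Thus $K$ is symmetric and positive definite.

### B.4 Solving (B.2)

For $\zeta=(\zeta_2,\zeta_3)\in S^2\oplus S^3$, set
$$N\zeta=\mathrm{II}\,(2K)^{-1/2}\zeta_2+\big(\mathrm{Id}-\mathrm{II}\,K^{-1}S\big)(\iota'''-\iota'Y)\zeta_3.$$
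The maps $\mathrm{II}$ and $\iota'''-\iota'Y$ together parametrize $\ker P$, and $N$ differs from this parametrization by an invertible triangular change. So $N$ is a bijection onto $\ker P$, smooth in $\theta$. In particular $(\iota',N)$ is invertible, and $P$ forms the first $d$ rows of its inverse.

By construction,
$$SN\zeta=\tfrac12(2K)^{1/2}\zeta_2,\qquad P^\perp\iota''A=P^\perp\mathrm{II}\,A=\big((2K)^{1/2}A,\,0\big).$$
Both sides of (B.2) therefore equal $\langle(2K)^{1/2}\zeta_2,uu\rangle$. This proves Theorem 1. ∎

## Appendix C. The need for redundant coordinates

### C.1 Proof of Theorem 2

By Lemma 4(c) and continuity, it suffices to show that $\phi$ is not cubic-free on any nonempty open set. Suppose that it is.

With $t=\log\sigma$ we have $V=t+\frac12e^{-2t}(\hat\sigma^2+(\mu-\hat\mu)^2)$. At the minimizer,
$$J[u,u]=e^{-2t}u_1^2+2u_2^2,\qquad T[u,u,u]=-6e^{-2t}u_1^2u_2-4u_2^3.$$
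Write $\partial_i\partial_j\phi=\sum_l\Gamma^l_{ij}\partial_l\phi$. Comparing coefficients in $T[u,u,u]=3J[u,\Gamma[u,u]]$ gives smooth functions $a,b$ such that
$$\Gamma^1_{11}=0,\qquad\Gamma^1_{12}=a,\qquad\Gamma^1_{22}=-4e^tb,$$
$$\Gamma^2_{11}=-e^{-2t}(1+a),\qquad\Gamma^2_{12}=e^{-t}b,\qquad\Gamma^2_{22}=-\tfrac23.$$

Let $X=e^t\partial_\mu$ and $Y=\partial_t$, so that
$$YX-XY=X.\tag{C.1}$$
The vectors $v=X\phi$ and $w=Y\phi$ are linearly independent and satisfy
$$Xv=-(1+a)w,\qquad Yv=(1+a)v+bw,$$
$$Xw=av+bw,\qquad Yw=-4bv-\tfrac23w.$$
Apply (C.1) to $v$ and to $w$ and compare coefficients. This gives
$$Xa=b(3a+4),\qquad Yb=b(3a+5),$$
$$Ya+Xb=a^2+\tfrac{11}3a+\tfrac83-b^2,\qquad Ya+4Xb=4b^2-a^2-\tfrac23a.$$
Solving the last two equations,
$$9Xb=15b^2-6a^2-13a-8,\qquad 9Ya=15a^2+46a+32-24b^2.$$

The polynomial $6a^2+13a+8$ has no real root. Hence $b$ cannot vanish identically, and we may restrict to an open set on which $b\ne0$. Applying (C.1) to $a$ now gives
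$$\tfrac4{27}\,bE=0,\qquad\text{where } E=3a^2+20a+10+6b^2.$$
So $E$ vanishes on this set. But the formulas for $Xa$ and $Xb$ give
$$XE=b\big(\tfrac{10}3E+36\big)=36b\ne0,$$
a contradiction. ∎

### C.2 A lower bound on the number of coordinates

**Proposition 5.** *Let $J\equiv\mathrm{Id}$ and $D<d(d+2)/6$. There is a polynomial field $T$ for which no cubic-free map into $\mathbb R^D$ exists over any nonempty open set.*

*Proof.* Setting $\zeta=0$ in (A.1) shows that (B.1) is necessary, with $\iota=\Phi(\cdot,0)$. A polynomial $T$ of degree at most $m$ satisfying (B.1) near a point is a polynomial function of that point, the $m$-jet of $P$ there, and the $(m+2)$-jet of $\iota$ there. These have
$$d+dD\binom{m+d}d+D\binom{m+2+d}d$$
coordinates in total. The space of all polynomial fields of degree at most $m$ has dimension $\binom{d+2}3\binom{m+d}d$. Since $(d+1)D<\binom{d+2}3$, the second number is larger for large $m$. The attainable fields then form a null set. ∎

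## Appendix D. Proof of Theorem 3, part 2

### D.1 Preliminaries

We use the following classical theorem (Löwner, 1934; Kraus, 1936; Bendat and Sherman, 1955; see Bhatia, 1997, Chapter V). For a smooth real function $f$ on an open interval $W\ni s_0$, the following are equivalent.

- The function $f$ is operator convex on $W$.
- For a finite positive measure $\nu$ on $\{\lambda:1-\lambda(s-s_0)>0\text{ for all }s\in W\}$,
$$f(s)=f(s_0)+f'(s_0)(s-s_0)+\frac12\int\frac{(s-s_0)^2}{1-\lambda(s-s_0)}\,\nu(d\lambda).\tag{D.1}$$
- The quotient $(f(s)-f(s_0))/(s-s_0)$ continues analytically from $W$ to the upper half-plane, with nonnegative imaginary part there.

The function $\alpha^*$ is real analytic on $\mathcal M$. By the third condition and the identity theorem, if it is operator convex on one subinterval then it is operator convex on all of $\mathcal M$.

We also need three facts about a polynomial $q$ of degree at most two under a Gaussian $G=\mathcal N(m,\Sigma)$. None involves the dimension. First,
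$$\|q\|_{L^2(G)}^2=(\mathbb E_Gq)^2+\|\Sigma^{1/2}q'(m)\|^2+\tfrac12\|\Sigma^{1/2}q''\Sigma^{1/2}\|_F^2.\tag{D.2}$$
Second, hypercontractivity gives $\mathbb E_Gq^4\le81(\mathbb E_Gq^2)^2$ (Janson, 1997, Chapter 5). By the Paley–Zygmund inequality,
$$G(|q|>t)<1/144\quad\Longrightarrow\quad\|q\|_{L^2(G)}\le2t.\tag{D.3}$$
Third, in suitable standardized coordinates, $q=\mathbb E_Gq+\sum_l\{b_ly_l+\frac12\lambda_l(y_l^2-1)\}$. Then
$$\log\mathbb E_Ge^{tq}=t\,\mathbb E_Gq+\frac12\sum_l\Big\{\frac{t^2b_l^2}{1-t\lambda_l}-\log(1-t\lambda_l)-t\lambda_l\Big\}.\tag{D.4}$$
The expectation is finite exactly when every $t\lambda_l<1$. On that interval, (D.4) is an operator convex function of $t$.

### D.2 A chain of Gaussians

Suppose that, along a subsequence, there are lifts with $\int_I\mathrm{TV}(\tilde\Pi_{n,s},\mathcal G)\,ds=o(n^{-1})$. We show that $\alpha^*$ is operator convex near the midpoint of $I$. All constants below are independent of the lifts and their dimensions.

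Let
$$\psi_n(s)=\log\int e^{n(s\theta-\alpha(\theta))}\pi(\theta)\,d\theta.$$
This is also the log normalizing constant of every lifted posterior. Since $\pi$ is a positive continuous probability density, $\psi_n/n\to\alpha^*$ uniformly on $I$. The posterior variance is $O(n^{-1})$ by Lemma 4(a), so $\psi_n''\le Cn$ on $I$.

Two lifted posteriors at distance $h$ in $s$ thus have relative entropy at most $Cnh^2$. Take $h=c_0n^{-1/2}$, with $c_0$ so small that their total variation distance is at most $10^{-4}$.

Let $N$ be the largest integer with $(2N+1)h\le|I|$, so that $N\asymp\sqrt n$. Averaging over the offset of a grid, we find points $s_j=s_0+jh\in I$ for $|j|\le N$, nondegenerate Gaussians $G_j=\mathcal N(m_j,\Sigma_j)$, and numbers $\varepsilon_j>0$ such that
$$\mathrm{TV}(\tilde\Pi_{n,s_j},G_j)\le\varepsilon_j,\qquad\eta:=\sqrt n\sum_j\varepsilon_j\to0.$$
Let $r_j$ and $g_j$ be the densities of $\tilde\Pi_{n,s_j}$ and $G_j$. Define
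$$f_j=\log g_j+\psi_n(s_j),\qquad w_j=f_{j+1}-2f_j+f_{j-1},\qquad\bar\varepsilon_j=\varepsilon_{j-1}+\varepsilon_j+\varepsilon_{j+1}.$$

For $|j|<N$, consider the event on which
$$|g_{j\pm1}-g_j|\le g_j/2,\qquad|r_i-g_i|\le2000\,\bar\varepsilon_jg_j\quad(i=j-1,j,j+1).$$
By Markov's inequality, its complement has $G_j$-probability at most $8(10^{-4}+\bar\varepsilon_j)+10^{-3}$. This is less than $1/144$ for large $n$.

On the event, $|\log(r_i/g_i)|\le C\bar\varepsilon_j$ for these three values of $i$. Also, $\log r_i(x)+\psi_n(s_i)$ is affine in $i$, so its second difference vanishes. Hence $|w_j|\le C\bar\varepsilon_j$ on the event. Now (D.3) gives
$$\|w_j\|_{L^2(G_j)}\le C\bar\varepsilon_j,\qquad\|\log g_{j+1}-\log g_j\|_{L^2(G_j)}\le2.\tag{D.5}$$

### D.3 The covariances are comparable

Fix a vector $v\ne0$. Put $a_j=v^\top\Sigma_j^{-1}v>0$ and $a^*=\max_ja_j$. By (D.2) and (D.5),
$$|a_{j+1}-2a_j+a_{j-1}|\le C\bar\varepsilon_ja^*.$$
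Let $\ell_j$ be the linear interpolation between $a_{-N}$ and $a_N$. Summing the second differences gives $|a_j-\ell_j|\le C\eta a^*$. In particular, $\max(a_{-N},a_N)\ge(1-C\eta)a^*$.

Both endpoint values are positive, so $\ell_j\ge\frac14\max(a_{-N},a_N)$ for $|j|\le N/2$. Thus $a_j\ge a^*/8$ in this range when $n$ is large.

From now on all indices have absolute value at most $N/2$. After an affine change of $x$, we may assume that $G_0$ is standard Gaussian. Then
$$\tfrac18\mathrm{Id}\preceq\Sigma_j\preceq8\,\mathrm{Id}.$$
The polynomial $\log g_{j+1}-\log g_j$ has Hessian $\Sigma_j^{-1}-\Sigma_{j+1}^{-1}$, and its gradient at $m_j$ is $\Sigma_{j+1}^{-1}(m_{j+1}-m_j)$. So (D.2) and (D.5) bound $\|m_{j+1}-m_j\|$ and $\|\Sigma_{j+1}-\Sigma_j\|_F$ by constants. Consequently
$$\|m_i-m_j\|+\|\Sigma_i-\Sigma_j\|_F\le C\sqrt n.\tag{D.6}$$

### D.4 Replacing the chain by an affine family

Since $w_i$ is quadratic,
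$$\mathbb E_{G_j}w_i=\mathbb E_{G_i}w_i+w_i'(m_i)[m_j-m_i]+\tfrac12w_i''[(m_j-m_i)^{\otimes2}]+\tfrac12\operatorname{tr}\big(w_i''(\Sigma_j-\Sigma_i)\big).$$
Together, (D.2), (D.5) and (D.6) yield
$$\|w_i''\|_F\le C\bar\varepsilon_i,\qquad\|w_i'(m_j)\|\le C\sqrt n\,\bar\varepsilon_i,\qquad|\mathbb E_{G_j}w_i|\le Cn\bar\varepsilon_i.$$

The polynomial $q_j=f_j-f_0-j(f_1-f_0)$ is a combination of the $w_i$ with $|i|<|j|$, with coefficients in $[0,N]$. Hence
$$\|q_j''\|_F\le C\eta,\qquad\|q_j'(m_j)\|\le C\eta\sqrt n,\qquad|\mathbb E_{G_j}q_j|\le C\eta n.$$
By (D.4), $|\log\mathbb E_{G_j}e^{-q_j}|\le C\eta n$ for large $n$.

Define
$$\chi_n(s)=\frac1n\log\int\exp\Big\{f_0(x)+\frac{s-s_0}h\big(f_1(x)-f_0(x)\big)\Big\}\,dx.$$
Then, uniformly for $|j|\le N/2$,
$$\chi_n(s_j)=\frac1n\Big(\psi_n(s_j)+\log\mathbb E_{G_j}e^{-q_j}\Big)=\alpha^*(s_j)+o(1).$$
By (D.4), $\chi_n$ is finite and operator convex between the extreme points of this grid.

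A convex function is bounded above on each grid cell by its chord, and below by the extension of a neighbouring chord. Therefore $\chi_n\to\alpha^*$ pointwise near the midpoint of $I$. Pointwise limits preserve operator convexity. By Section D.1, $\alpha^*$ is operator convex on $\mathcal M$, which proves part 2. ∎

For integer-valued statistics, choose $h\sim c_0n^{-1/2}$ and the offset in $n^{-1}\mathbb Z$. For a multiparameter family, place the grid on the given segment. The rest of the proof is unchanged.

## Appendix E. Proof of Theorem 3, part 1

### E.1 An approximating family of quadratic forms

Translate the statistic and the parameter, and add a constant to $\alpha$, so that $I$ is centred at 0 and $\alpha^*(0)=(\alpha^*)'(0)=0$. Choose $r$ with $I\subset(-r,r)\subset\mathcal M$. Then (D.1) represents $\alpha^*$ by a nonzero measure $\nu$ on $[-1/r,1/r]$.

For each $D\ge2$, Carathéodory's theorem gives a measure $\sum_{l=1}^Db_l^2\delta_{\lambda_l}$ on this interval with the same moments as $\nu$ up to order $D-1$. Put
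$$\alpha_D^*(s)=\frac12\sum_l\frac{b_l^2s^2}{1-\lambda_ls},$$
and let $\alpha_D$ be its Legendre transform on $(-r,r)$. Comparing power series shows that $\alpha_D^*\to\alpha^*$ geometrically on each closed complex disc of radius less than $r$.

Let $\Theta_0=(\alpha^*)'(I)$. On a fixed interval containing $\Theta_0$ in its interior, it follows that $\alpha_D-\alpha$ and any fixed number of its derivatives are $O(\rho^D)$, for some $\rho<1$. We take $D$ large. Constants in this appendix do not depend on $D$.

For $x\in\mathbb R^D$, let $t(x)=\sum_l(b_lx_l+\frac12\lambda_lx_l^2)$. For $|\sigma|<r$, completing the square gives
$$Q_\sigma(x):=\tfrac12\|x\|^2-\sigma t(x)+\alpha_D^*(\sigma)=\tfrac12\sum_l(1-\sigma\lambda_l)\big(x_l-x_l(\sigma)\big)^2,$$
where $x_l(\sigma)=\sigma b_l/(1-\sigma\lambda_l)$. Differentiating in $\sigma$ shows that $t(x(\sigma))=(\alpha_D^*)'(\sigma)$. Also $\partial_lt(x(\sigma))=b_l/(1-\sigma\lambda_l)$, so $t$ is a submersion along the curve $x(\cdot)$.

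Near that curve, define
$$U(x)=\tfrac12\|x\|^2-\alpha_D(t(x)),\qquad B_\sigma(t)=\alpha_D(t)-\sigma t+\alpha_D^*(\sigma)\ge0.$$
Then
$$Q_\sigma=B_\sigma(t)+U.\tag{E.1}$$
On the level set of $t$ through $x(\sigma)$ we have $U=Q_\sigma$. So $U\ge0$, with a nondegenerate zero minimum on each such level set. By the Morse lemma with parameters, there are smooth coordinates $(t,z_0)\in\mathbb R\times\mathbb R^{D-1}$ near any compact arc of the curve in which $U=\frac12\|z_0\|^2$.

### E.2 Correcting the cubic term

Define $\tau,\omega,\kappa$ by
$$\int_0^{\tau(t)}(\alpha'')^{1/3}=\int_0^t(\alpha_D'')^{1/3},\qquad\omega=\frac1{\tau'},\qquad\kappa=-\frac{\omega'}{\omega\,\alpha_D''}.$$
The functions $\tau(t)-t$, $\omega-1$ and $\kappa$, and any fixed number of their derivatives, are $O(\rho^D)$ near $\Theta_0$. The formulas
$$\theta=\tau\big(t+\kappa(t)U\big),\qquad z=\sqrt{\omega(t)}\,z_0$$
define new coordinates near the arc. Let $\Phi$ map $(\theta,z)$ back to $x$, and take the smooth lift that it defines. For this lift,
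$$F=V(\theta)-V(\hat\theta_n)+\omega(t)U.$$

Fix $s\in I$, and put $t_0=\tau^{-1}(\hat\theta_n)$ and $\sigma=\alpha_D'(t_0)$. Then $x_0=x(\sigma)$. By (E.1), the difference $F-\omega(t_0)Q_\sigma$ is the following function of two scalars:
$$E(t,U)=V\big(\tau(t+\kappa(t)U)\big)-V(\hat\theta_n)+\omega(t)U-\omega(t_0)\big(B_\sigma(t)+U\big).$$
This expression vanishes identically when $\alpha_D=\alpha$. By the preceding estimates, its derivatives up to order four are $O(\rho^D)$ near $(t_0,0)$, uniformly in $s$.

Let $W=V\circ\tau$. The definition of $\tau$ gives $\alpha''(\tau)(\tau')^3=\alpha_D''$. Using this identity and its derivative, we find at $t_0$ that
$$W'=0,\qquad W''=\omega\alpha_D'',\qquad W'''=\omega\alpha_D'''.$$
Hence $|E(t,0)|\le C\rho^D|t-t_0|^4$. Next,
$$\partial_UE(t,0)=W'(t)\kappa(t)+\omega(t)-\omega(t_0).$$
This vanishes at $t_0$, and by the choice of $\kappa$ so does its derivative. Taylor's theorem and (E.1) now give, near $x_0$,
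$$|F-\omega(t_0)Q_\sigma|\le C\rho^D\big((t-t_0)^2+U\big)^2\le C\rho^DQ_\sigma^2.$$

### E.3 Conclusion

The last display shows that $F''(x_0)=\omega(t_0)Q_\sigma''$ and $F'''(x_0)=0$. It also shows that
$$|F''''(x_0)[y^{\otimes4}]|\le C\rho^D\big(F''(x_0)[y,y]\big)^2.$$
For $Z\sim\mathcal N(0,F''(x_0)^{-1})$, the variable $F''(x_0)[Z,Z]$ is $\chi^2_D$. Applying Lemma 4(b) with $D$ fixed gives
$$\limsup_{n\to\infty}n\overline{\mathcal E}_n\le C\rho^DD(D+2).$$
Letting $D\to\infty$ completes the proof. ∎
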